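# A short proof of global convergence for a penalty-free algorithm for nonlinear equality constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pei, Dong and Kong proposed a line search filter method whose filter pair consists of the two residuals of the first order optimality conditions. Their main theorem states that the constraint violation tends to zero and that the criticality measure has limit inferior zero. We give a short, self-contained proof. Feasibility follows from one backward induction, and criticality from one step size threshold. Besides the listed assumptions, the original proof tacitly uses two conditions: the multiplier update does not increase the optimality measure, and the bounds on the problem data are uniform along the iteration. We assume both explicitly and show that the theorem is false if either is omitted. Both hold automatically for least-squares multipliers, twice continuously differentiable data and bounded iterates.

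**Keywords:** equality constrained optimization, line search, filter method, global convergence.

## 1. Introduction

An algorithm for constrained optimization has to weigh progress in feasibility against progress in optimality. The filter of Fletcher and Leyffer [3] does this without a penalty parameter. Its convergence theory was developed for trust regions by Fletcher, Leyffer and Toint [4] and Fletcher et al. [2], and for line searches by Wächter and Biegler [13]. Ulbrich, Ulbrich and Vicente [12] and Leyffer and Vanaret [7] placed an optimality residual in the filter. Pei, Dong and Kong [9] did so within the framework of [13].

The analysis in [9] follows [13]. It treats finitely and infinitely many filter updates separately, once for feasibility and again for criticality. It takes nine lemmas, including an area argument from [2], and a feasibility theorem for whose proof the reader is sent to [11]. Pei et al. [10] use the same case distinction, and the recent analysis of Xu and Shames [14] also follows [13]. Direct feasibility proofs are known for other acceptance rules, namely the slanting filter [1, 5] and the funnel [6].

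In this paper we prove the main result of [9], its Theorem 3.2, without that case distinction and without the area argument. There are two steps.

* An iterate whose constraint violation is almost maximal cannot pass a recent filter entry by being more feasible. Backward induction then compares its optimality measure with that of *every* recent iterate, whether in the filter or not. This gives feasibility.
* If the criticality measure stays away from zero, a single lower bound on the step size shows both that the filter stops growing and that the optimality measure then decreases geometrically. This is a contradiction.

Several ingredients are known. Forcing one filter coordinate down when the other does not fall is the basic mechanism of [4, 1, 5]. The two reasons for which a short step passes the filter, and the use of an exponent greater than one in the switching condition, are taken from [13]. Our contribution is the backward induction, the combined threshold and the examples.

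The theorem has to be read with the two conditions that its proof in [9] uses without listing them, called (T1) and (T2) below. Under the printed assumptions alone it is false. We impose nothing further, and we cover the whole range of parameters allowed in [9].

Section 2 recalls the algorithm, Section 3 contains the proof, and Section 4 shows that neither condition can be dropped. Throughout, $\|\cdot\|$ is the Euclidean norm, although the proof allows any fixed norm in the constraint violation. The segment joining $v$ and $w$ is written $[v,w]$.

## 2. The line search filter approach

The problem is

$$
\text{minimize } f(x)\quad\text{subject to } c(x)=0, \tag{1}
$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, $m<n$, are continuously differentiable. Put $g=\nabla f$, $A=\nabla c$ (the transposed Jacobian) and $L(x,y)=f(x)-y^Tc(x)$. The KKT conditions are

$$
g(x)-A(x)y=0,\qquad c(x)=0. \tag{2}
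$$

Write $g_k,A_k,c_k$ for the values at the iterate $x_k$. The direction $p_k$ solves

$$
H_kp_k-A_k\lambda_k=-g_k,\qquad A_k^Tp_k=-c_k, \tag{3}
$$

where $H_k$ is symmetric and $A_k$ has full column rank. The multiplier of [9] is

$$
y_{k+1}=\lambda_k=(A_k^TA_k)^{-1}A_k^T(g_k+H_kp_k). \tag{4a}
$$

Our proof applies equally to the classical least-squares multiplier [8], which is also used in [10]:

$$
y_{k+1}=(A_k^TA_k)^{-1}A_k^Tg_k. \tag{4b}
$$

In [9] it is required that $(\nabla^2_{xx}L(x_k,y_{k+1})-H_k)d=O(\|d\|^2)$, and this is applied with $d=\alpha p_k$ for all $\alpha\in(0,1]$. We need only its consequence as $\alpha\downarrow0$:

$$
H_kp_k=\nabla^2_{xx}L(x_k,y_{k+1})\,p_k. \tag{5}
$$

The two filter measures are $\theta(x)=\|c(x)\|$ and $\omega(x,y)=\frac12\|\nabla_xL(x,y)\|^2$. Set

$$
r_k=g_k-A_ky_{k+1},\quad \chi_k=\|r_k\|,\quad \theta_k=\theta(x_k),\quad \omega_k=\omega(x_k,y_{k+1})=\tfrac12\chi_k^2 .
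$$

By (3), $H_kp_k=-r_k+A_k(\lambda_k-y_{k+1})$. We have $\lambda_k=y_{k+1}$ under (4a) and $A_k^Tr_k=0$ under (4b). In both cases

$$
r_k^TH_kp_k=-\chi_k^2=-2\omega_k. \tag{6}
$$

In iteration $k$, a trial point $x=x_k+\alpha p_k$ is judged by its pair $(\theta,\omega)=(\theta(x),\omega(x,y_{k+1}))$. By (6), the model $m_k(\alpha)=\alpha r_k^TH_kp_k$ of [9] equals $-\alpha\chi_k^2$. The sufficient reduction, switching and Armijo conditions of [9] therefore read, respectively,

$$
\theta\le(1-\gamma_\theta)\theta_k\quad\text{or}\quad\omega\le\omega_k-\gamma_\omega\theta_k, \tag{7}
$$

$$
\alpha\chi_k^{2\tau}>\delta\theta_k^{\phi}, \tag{8}
$$

$$
\omega\le(1-2\eta_\omega\alpha)\,\omega_k. \tag{9}
$$

The minimal step size is $\alpha_k^{\min}=\gamma_\alpha\gamma_\theta$ if $\chi_k=0$, and otherwise

$$
\alpha_k^{\min}=\gamma_\alpha\min\left\{\gamma_\theta,\ \frac{\gamma_\omega\theta_k}{\chi_k^2},\ \frac{\delta\theta_k^\phi}{\chi_k^{2\tau}}\right\}. \tag{10}
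$$

The filter $\mathcal F_k$ is a set of forbidden pairs. It is augmented by the rule

$$
\mathcal F_{k+1}=\mathcal F_k\cup\{(\theta,\omega):\ \theta\ge(1-\gamma_\theta)\theta_k,\ \ \omega\ge\omega_k-\gamma_\omega\theta_k\}. \tag{11}
$$

**Algorithm I** ([9]). Choose $x_0$ and constants $\theta_{\max}\in(\theta_0,\infty]$, $\gamma_\theta,\gamma_\omega\in(0,1)$, $\delta>0$, $\gamma_\alpha\in(0,1]$, $\phi>1$, $\tau\ge1$, $\eta_\omega\in(0,\frac12)$ and $0<\tau_1\le\tau_2<1$. Let $\mathcal F_0=\{(\theta,\omega):\theta\ge\theta_{\max}\}$. Iteration $k$ runs as follows.

1. Stop if $x_k$ is a KKT point. Otherwise compute $p_k$ and $y_{k+1}$, and set $\alpha=1$.
2. If $\alpha<\alpha_k^{\min}$, go to step 5.
3. Accept $\alpha$ if the trial pair lies outside $\mathcal F_k$ and one of the following applies:
   * (8) and (9) hold. Then $\mathcal F_{k+1}=\mathcal F_k$.
   * (8) fails and (7) holds. Then apply (11).

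   On acceptance, set $\alpha_k=\alpha$ and $x_{k+1}=x_k+\alpha_kp_k$, and end the iteration.
4. Replace $\alpha$ by a number in $[\tau_1\alpha,\tau_2\alpha]$ and return to step 2.
5. *Feasibility restoration phase.* Find $x_{k+1}$ whose pair satisfies (7) and lies outside $\mathcal F_k$, and apply (11).

In step 5 the pair may be evaluated with $y_{k+1}$ or with $y_{k+2}$. The proof covers both choices.

**Lemma 2.1.** *For every $k$, we have $\Theta_k:=\inf\{\theta:(\theta,\omega)\in\mathcal F_k\}>0$, where $\inf\emptyset=\infty$.*

**Proof.** If $\theta_j=0$ and the algorithm does not stop, then $\chi_j>0$. Hence $\alpha_j^{\min}=0$ and (8) holds for all $\alpha>0$, so (11) is not applied. Thus $\Theta_k$ is the minimum of $\theta_{\max}$ and finitely many positive numbers $(1-\gamma_\theta)\theta_j$. □

## 3. Global convergence

Let $\mathcal Z$ be the set of iterations in which (11) is applied.

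**Assumptions G** ([9]). Algorithm I generates an infinite sequence $\{x_k\}$. In particular, the restoration phase always succeeds. There are positive constants $M_H,\lambda_H,M_A$ such that, for all $k$:

* **(G1)** $f$ and $c$ are twice continuously differentiable on an open set containing all segments $[x_k,x_k+p_k]$.
* **(G2)** $\|H_k\|\le M_H$.
* **(G3)** $\lambda_{\min}(N_k^TH_kN_k)\ge\lambda_H$, where the columns of $N_k$ are an orthonormal basis of the null space of $A_k^T$.
* **(G4)** $\sigma_{\min}(A_k)\ge M_A$.

The two tacit conditions of [9] are the following.

* **(T1)** $\omega(x_{k+1},y_{k+2})\le\omega(x_{k+1},y_{k+1})$ for all $k$.
* **(T2)** The sequence $\{g_k\}$ is bounded. On the segments $[x_k,x_k+p_k]$, the Hessians of the constraints are bounded, and they and $\nabla^2f$ are uniformly continuous, all uniformly in $k$.

The two sides of (T1) are identified with each other in [9], for example in the telescoping sum of its Lemma 3.4. We need only the inequality.

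Condition (T2) makes (G1) uniform. In [9, Lemmas 3.1 and 3.2], a bound on $g_k$ and Taylor constants independent of $k$ are drawn from (G1). We use (T2) only for Lemma 3.2 below, whose conclusions are weaker than those of these two lemmas. Any other reading of (G1) that justifies them would therefore serve as well.

We first record what the acceptance rules say about the iterates.

**Lemma 3.1.** *Suppose (T1) holds. Then $\theta_k<\theta_{\max}$ for all $k$. If $j\in\mathcal Z$ and $k>j$, then*

$$
\theta_k\le(1-\gamma_\theta)\theta_j\quad\text{or}\quad\omega_k\le\omega_j-\gamma_\omega\theta_j. \tag{12}
$$

*If $j\notin\mathcal Z$, then, with $\kappa=2^{1-\tau}\eta_\omega\delta$,*

$$
\omega_{j+1}^\tau\le(1-2\eta_\omega\alpha_j)\,\omega_j^\tau\le\omega_j^\tau-\kappa\theta_j^\phi. \tag{13}
$$

**Proof.** For $k\ge1$, the pair with which $x_k$ was accepted lies outside $\mathcal F_{k-1}$. If $k-1\in\mathcal Z$, it also satisfies the test (7) of iteration $k-1$. By (T1), its second entry is at least $\omega_k$. This gives the first two claims.

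The first inequality in (13) follows from (9), (T1) and $\tau\ge1$. The second follows from (8), since $\omega_j^\tau=2^{-\tau}\chi_j^{2\tau}$. □

Feasibility needs nothing more.

**Theorem 3.1.** *If Algorithm I generates an infinite sequence and (T1) holds, then $\theta_k\to0$.*

**Proof.** Suppose $\ell=\limsup_k\theta_k>0$. Then there are $a>0$, an index $K$ and an infinite set $S\subseteq\{K,K+1,\dots\}$ such that every $k\in S$ satisfies

$$
\theta_k>a\qquad\text{and}\qquad\theta_k>(1-\gamma_\theta)\theta_j\quad(K\le j<k). \tag{14}
$$

Indeed, if $\ell<\infty$, choose $a\in((1-\gamma_\theta)\ell,\ell)$, choose $K$ with $(1-\gamma_\theta)\theta_j<a$ for all $j\ge K$, and let $S=\{k\ge K:\theta_k>a\}$. If $\ell=\infty$, take $a=1$, $K=0$ and the indices at which $\theta_k$ exceeds $1$ and all earlier values.

Let $\psi(t)=\min\{(\gamma_\omega t)^\tau,\kappa t^\phi\}$ and fix $k\in S$. We show by backward induction that

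$$
\omega_k^\tau\le\omega_j^\tau-\psi(\theta_j)\qquad\text{for } j=k-1,k-2,\dots,K. \tag{15}
$$

If $j\in\mathcal Z$, then (14) excludes the first alternative of (12). So $\omega_j\ge\omega_k+\gamma_\omega\theta_j$, and (15) follows from $(u+v)^\tau\ge u^\tau+v^\tau$ for $u,v\ge0$.

If $j\notin\mathcal Z$, note that $\omega_k\le\omega_{j+1}$, either because $j+1=k$ or by the induction hypothesis. Then (13) gives (15).

By (15), $\omega_k^\tau$ drops by at least $\psi(a)>0$ from each element of $S$ to the next. This is impossible, because $S$ is infinite and $\omega_k\ge0$. □

For criticality we need the usual Taylor estimates.

**Lemma 3.2.** *Suppose Assumptions G, (T1) and (T2) hold. Then $\{y_{k+1}\}$ is bounded, and there is $C>0$ such that, for all $k$ and $\alpha\in(0,1]$,*

$$
\theta(x_k+\alpha p_k)<(1-\alpha)\theta_k+C\alpha^2, \tag{16a}
$$

$$
\omega(x_k+\alpha p_k,y_{k+1})=(1-2\alpha)\omega_k+o(\alpha), \tag{16b}
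$$

*where $o(\alpha)/\alpha\to0$ as $\alpha\downarrow0$, uniformly in $k$.*

**Proof.** The vectors $g_k$ and $c_k$ are bounded, by (T2) and Theorem 3.1. Solving (3) gives

$$
p_k=q_k-N_k(N_k^TH_kN_k)^{-1}N_k^T(g_k+H_kq_k),\qquad q_k=-A_k(A_k^TA_k)^{-1}c_k .
$$

So $p_k$, $H_kp_k$ and $y_{k+1}$ are bounded by (G2)–(G4). So is $r_k$, since (6) gives $\chi_k\le\|H_kp_k\|$. Taylor's formula with (3), (5) and (T2) yields, uniformly in $k$,

$$
c(x_k+\alpha p_k)=(1-\alpha)c_k+O(\alpha^2),\qquad
\nabla_xL(x_k+\alpha p_k,y_{k+1})=r_k+\alpha H_kp_k+o(\alpha).
$$

The norm of the first expansion gives (16a). The squared norm of the second, together with (6), gives (16b). □

We can now prove the main theorem.

**Theorem 3.2.** *Suppose Assumptions G, (T1) and (T2) hold for Algorithm I, with either multiplier (4a) or (4b). Then*

$$
\lim_{k\to\infty}\theta_k=0\qquad\text{and}\qquad\liminf_{k\to\infty}\chi_k=0. \tag{17}
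$$

*Hence every limit point of $\{x_k\}$ is feasible. If $\{x_k\}$ is bounded, one of its limit points is a KKT point of (1).*

**Proof.** The first limit is Theorem 3.1. Suppose that $\chi_k\ge\epsilon>0$ for all large $k$, and consider only these $k$. Since $\omega_k\ge\epsilon^2/2$ and $\eta_\omega<1$, (16b) gives $\bar\alpha\in(0,1]$, independent of $k$, such that (9) holds for all $\alpha\le\bar\alpha$. Define

$$
\beta_k=\min\left\{\bar\alpha,\ \frac{\max\{\theta_k,\Theta_k\}}{C}\right\},
$$

which is positive by Lemma 2.1.

*Every step $\alpha\le\beta_k$ satisfies (9) and passes the filter.* By (16a), its pair $(\theta,\omega)$ has

$$
\theta<(1-\alpha)\theta_k+\alpha\,(C\alpha)\le\max\{\theta_k,\Theta_k\}.
$$

If $\theta<\Theta_k$, the pair lies outside $\mathcal F_k$ by the definition of $\Theta_k$. Otherwise $\theta<\theta_k<\theta_{\max}$, and $\omega<\omega_k$ by (9). Then the pair lies outside $\mathcal F_k$ by (12).

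*For large $k$, every step $\alpha\ge\tau_1\beta_k$ satisfies (8), and so exceeds $\alpha_k^{\min}$ by (10).* This holds because $\chi_k\ge\epsilon$ and

$$
\theta_k^\phi/\beta_k\le\max\{\theta_k^\phi/\bar\alpha,\ C\theta_k^{\phi-1}\}\to0 .
$$

Thus, for large $k$, any trial step in $[\tau_1\beta_k,\beta_k]$ is accepted. Backtracking starts at $1\ge\beta_k$ and cannot jump over this interval. It therefore ends with a step $\alpha_k\ge\tau_1\beta_k$. This step satisfies (8), so $k\notin\mathcal Z$.

Consequently $\Theta_k$ is eventually constant, and so $\beta_k\ge\beta$ for some $\beta>0$. By (13), $\omega_{k+1}^\tau\le(1-2\eta_\omega\tau_1\beta)\,\omega_k^\tau$ for all large $k$. Hence $\omega_k\to0$, contradicting $\chi_k\ge\epsilon$. This proves (17).

Limit points are feasible by continuity of $c$. If $\{x_k\}$ is bounded, choose a subsequence along which $\chi_k\to0$ and $(x_k,y_{k+1})$ converges. Its limit satisfies (2). □

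With the least-squares multiplier, the statement about bounded sequences needs neither tacit condition.

**Corollary 3.1.** *Let $f$ and $c$ be twice continuously differentiable on $\mathbb R^n$, and let Algorithm I use (4b). If Assumptions G hold and $\{x_k\}$ is bounded, then all conclusions of Theorem 3.2 hold.*

**Proof.** The vector $y_{k+2}$ minimizes $\omega(x_{k+1},\cdot)$, which gives (T1). The vectors $g_k$ and $c_k$ are bounded, and so is $p_k$ by the formula in the proof of Lemma 3.2. All segments therefore lie in one compact ball, which gives (T2). □

## 4. Examples

Both examples have variables $x=(u,v)$ and one constraint. They use exact Hessians, satisfy Assumptions G, and can be adapted to any admissible values of the constants in (7)–(11).

**Example 4.1 (without (T1), both limits in (17) can fail).** Choose $M>0$ with $(2M)^{2\tau}>2^\phi\delta$, and let

$$
f=\tfrac M2(u^2+v^2),\qquad c=h(u)=\tfrac18(23u-10u^3+3u^5).
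$$

Then $h'(u)=1+\frac{15}{8}(1-u^2)^2$. For $s=\pm1$ we have $h(s)=2s$, $h'(s)=1$ and $h''(s)=0$. At $x_k=(s,0)$ the Hessian of $L$ is $H_k=MI$ for every multiplier, and (3) and (4a) give

$$
p_k=(-2s,0),\qquad y_{k+1}=-Ms,\qquad\theta_k=2,\qquad\chi_k=2M.
$$

The full step leads to $(-s,0)$, where $\nabla_xL(\cdot,y_{k+1})$ vanishes.

Start at $x_0=(1,0)$. The trial pair $(2,0)$ lies outside $\mathcal F_0$, and (8) and (9) hold with $\alpha=1$. So the full step is always accepted, the filter never changes, and $x_k=((-1)^k,0)$. Condition (T2) holds and the iterates are bounded, yet $\theta_k=2$ and $\chi_k=2M$ for all $k$. For the parameters used in the experiments of [9], one may take $M=1$.

**Example 4.2 (without (T2), the second limit in (17) can fail).** Choose $t_0>0$ with $\delta t_0^\phi<\gamma_\theta$, and put

$$
t_k=t_0\left(\tfrac{1-\gamma_\theta}{2}\right)^k,\qquad a_k=\gamma_\alpha\min\{\gamma_\theta,\ \gamma_\omega t_k,\ \delta t_k^\phi\}\in(0,1).
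$$

Let $c=v$ and $f=F(u)$, where $F$ is a smooth function such that, for all $k\ge0$,

$$
F'(2k)=F''(2k)=1,\qquad F'=2\ \text{ on }[2k-1,\,2k-a_k].
$$

At $x_k=(2k,t_k)$ we have $H_k=\operatorname{diag}(1,0)$, $p_k=(-1,-t_k)$ and $y_{k+1}=0$ under either multiplier rule. Hence $\chi_k=1$, $\omega_k=\frac12$ and $\alpha_k^{\min}=a_k$.

Each $\alpha\in[a_k,1]$ has the trial pair $((1-\alpha)t_k,\,2)$. This violates (9) and the second alternative of (7). If (8) fails, then $\alpha\le\delta t_k^\phi<\gamma_\theta$, so the first alternative of (7) is violated too.

The restoration phase is therefore invoked. It may return $x_{k+1}=(2k+2,t_{k+1})$, since $t_{k+1}<(1-\gamma_\theta)t_j$ for all $j\le k$. The multiplier is constant, so (T1) holds, but $\chi_k=1$ for all $k$.

## 5. Conclusion

Under Assumptions G and the two conditions used tacitly in [9], global convergence of Algorithm I follows from the backward induction (15) and the threshold $\beta_k$. Neither condition can be omitted. The cycling in Example 4.1 is caused by the multiplier update (4a). Deleting the term $H_kp_k$ from that formula makes (T1) automatic and leaves the proof unchanged.
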